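# Solving Well-Posed Sparse Polynomial Optimization Problems over Unbounded Sets without Coercivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a hierarchy of semidefinite programming (SDP) lower bounds for polynomial optimization problems whose sparsity pattern has the running intersection property. It converges whenever the problem is *well-posed*, meaning that the optimal value is lower semicontinuous under perturbation of the coefficients on fixed supports. For every choice of supports, this covers all coefficients outside a proper algebraic set. Compactness, coercivity and attainment of the infimum are not needed.

The hierarchy rests on a sparse representation theorem that uses prescribed denominators, a splitting according to the signs of the variables, and one additional variable. For normalized data whose nonnegativity survives coefficient perturbations of size $\epsilon$, degree $O(\epsilon^{-1}\log^2(2/\epsilon))$ suffices. This is optimal for such representations up to the logarithmic factor. A variant with growing boxes converges without well-posedness, although its values need not all be lower bounds. We also give a counterexample to the coercivity theorem in the 2014 preprint of Jeyakumar, Kim, Lee and Li.

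## 1 Introduction

Sparse SDP relaxations [16] replace the large matrices of the Lasserre hierarchy by matrices attached to small blocks of variables. They converge if the blocks have the running intersection property and the quadratic module of each block is Archimedean [5, 9, 11]. Rates in this compact setting are given in [10].

Three approaches to unbounded feasible sets are closest to ours.

- Jeyakumar, Kim, Lee and Li [7] extend the dense result of [8]. They add the generators $c-f^l$ for the summands $f^l$ of the objective, and assert convergence when a nonnegative combination of the data is coercive.
- Mai, Magron and Lasserre [13] use denominators to represent the objective after a high-degree perturbation has been added to it.
- Huang, Kang, Wang and Yang [6] use homogenization and auxiliary variables. For an unperturbed objective, their results rely on closedness of the feasible set at infinity and on positivity of the leading form there.

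Positivity of the leading form excludes many sparse problems because of their supports alone. Without constraints, it requires a pure power of every variable to occur in the top degree. We replace such growth conditions by a condition on the optimal value. Assuming the running intersection property throughout, we obtain the following results.

(1) We prove a sparse representation theorem over any basic closed semialgebraic set, for polynomials whose nonnegativity survives small perturbations of the objective and constraint coefficients. The degree bound is uniform over normalized data and involves no radius or Łojasiewicz exponent (Theorem 3.1).

(2) We derive increasing SDP lower bounds that converge for every well-posed problem (Theorem 4.1). This class contains problems with blockwise ball constraints, the perturbed problems of [13], and problems that are positive at infinity, whether or not they are closed at infinity. It also contains generic problems with any prescribed supports. For generic problems with finite value, the error at order $k$ is $O(\log^2k/k)$.

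(3) We show that adding slowly growing boxes gives convergence for every problem, including all those considered in [7]. If the infimum is attained, the resulting values are eventually lower bounds (Corollary 4.1).

(4) We show that Theorems 3.1 and 4.1 of [7], as stated in that preprint, fail for a quartic to which our theorem applies. Further examples show that our additional variable cannot be dropped, that coercivity cannot replace well-posedness in (2), and that our degree bound is nearly optimal.

The results are theoretical. Our degree bound has a constant that is exponential in the number of variables, and we report no computations.

Several ingredients have precedents. Eliminating blocks by partial minimization follows [5]. Discretization along a tree decomposition was used on bounded domains in [2], and our partition of unity is a variant of Shepard's [15]. Certificates adapted to a fixed support appear in [1] for a single polynomial on the orthant. Coefficient perturbations of SDP relaxations are studied in [12]. The main step here is Lemma 3.2, which recovers one global point from finitely many local measurements of ratios of monomials, however large that point may be.

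Section 2 introduces well-posedness. Section 3 proves the representation theorem, Section 4 treats the hierarchy, and Section 5 contains the examples.

## 2 Preliminaries

We study

$$
(P)\qquad \inf\{f(x): x\in K\},\qquad K=\{x\in\mathbb R^n: g_j(x)\le 0,\ j=1,\dots,m\},
$$

whose value $\inf(P)$ lies in $[-\infty,+\infty]$. Write $f=\sum_{\alpha\in A_0}f_\alpha x^\alpha$ and $g_j=\sum_{\alpha\in A_j}g_{j\alpha}x^\alpha$. The *supports* $A_j$ consist of exponents of degree at most $d$, where $d\ge1$, and $0\in A_0$. Zero coefficients are allowed. For specific polynomials, we take the exponents that actually occur and adjoin $0$ to $A_0$. Put $T=\max_j|A_j|\le(2d)^n$.

The blocks $I_1,\dots,I_p$ cover $\{1,\dots,n\}$, and $w=\max_l|I_l|$. We always assume the **running intersection property**: for each $l\ge2$ there is $\pi(l)<l$ with

$$
S_l:=I_l\cap(I_1\cup\dots\cup I_{l-1})\subseteq I_{\pi(l)}.
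$$

Thus $\pi$ defines a tree with root $1$. We fix partitions $A_0=A^1\cup\dots\cup A^p$, with $0\in A^1$, and $\{1,\dots,m\}=J_1\cup\dots\cup J_p$. The monomials in $A^l$, and those in $A_j$ for $j\in J_l$, are assumed to involve only variables indexed by $I_l$. Set

$$
f^l=\sum_{\alpha\in A^l}f_\alpha x^\alpha,\qquad \theta^l=\sum_{\alpha\in A^l}|x^\alpha|,\qquad \theta_j=\sum_{\alpha\in A_j}|x^\alpha|\quad(0\le j\le m).
$$

**Definition 2.1. (Well-posedness)** *For $\epsilon>0$ let*

$$
v(\epsilon)=\inf\{f(x)-\epsilon\theta_0(x): g_j(x)\le\epsilon\theta_j(x),\ j=1,\dots,m\}.
$$

*Problem $(P)$ is* **well-posed** *if $v(0^+):=\lim_{\epsilon\downarrow0}v(\epsilon)$ equals $\inf(P)$.*

The number $v(\epsilon)$ is the infimum of the values of all problems obtained by changing each coefficient on the given supports by at most $\epsilon$. So well-posedness is exactly lower semicontinuity of the value at the given data. It is unaffected by multiplying $f$ or a $g_j$ by a positive constant.

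For positive weights $\omega=(\omega_1,\dots,\omega_n)$, let $g^\omega$ denote the sum of the terms of a polynomial $g$ that have the largest weighted degree $\langle\omega,\alpha\rangle$.

**Proposition 2.1. (Classes of well-posed problems)**

(i) *Suppose that $f$ is nonconstant and that, for some positive weights, $f^\omega(\xi)>0$ for all $\xi\ne0$ with $g_j^\omega(\xi)\le0$, $j=1,\dots,m$. Then $(P)$, with its actual supports, is well-posed.*

(ii) *Fix any supports. For all coefficient vectors outside a proper algebraic set, $(P)$ is well-posed, and $v(\epsilon)\ge\inf(P)-O(\epsilon)$ as $\epsilon\downarrow0$ if $\inf(P)$ is finite.*

*Proof.* (i) Otherwise there are a real $\mu<\inf(P)$, numbers $\epsilon_k\downarrow0$ and points $x^k$ with

$$
f(x^k)-\epsilon_k\theta_0(x^k)\le\mu,\qquad g_j(x^k)\le\epsilon_k\theta_j(x^k).
$$

An accumulation point would be feasible with value at most $\mu$. Hence $R_k=\max_i|x_i^k|^{1/\omega_i}\to\infty$. Along a subsequence, $(x_i^k/R_k^{\omega_i})_i$ converges to some $\xi\neq0$. Divide each inequality by $R_k$ raised to the weighted degree of its polynomial. In the limit, $f^\omega(\xi)\le0$ and all $g_j^\omega(\xi)\le0$, a contradiction.

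(ii) By the Tarski–Seidenberg theorem, the sets of coefficient vectors with value $+\infty$ or $-\infty$ are semialgebraic, and the value is a semialgebraic function on their complement. By $C^1$ cell decomposition [3], there is a semialgebraic set of lower dimension outside which the value is locally constant and infinite, or locally $C^1$. Take the Zariski closure of that set. □

With all weights equal to $1$, part (i) is positivity at infinity in the sense of [6]. Its condition on $\xi$ holds vacuously when each block has a ball constraint. It also holds for the perturbed objectives of [13], whose leading forms are positive definite.

## 3 Sparse representations of positivity without coercivity

### 3.1 The form of the representation

We substitute $x_i=s_iz_i$, with $s_i\in\{-1,0,1\}$ and $z_i>0$, and introduce one more variable $t=z_0>0$. For fixed $s$, the functions $f^l,g_j,\theta^l$ are polynomials in $z$. Write $\hat I=I\cup\{0\}$. The degree of a Laurent polynomial is the largest $\ell_1$-norm of its exponents.

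Let $\Sigma[I]$ consist of the Laurent polynomials in $(z_i)_{i\in\hat I}$ that are sums of squares of Laurent polynomials in the $\sqrt{z_i}$. This cone is closed under products and contains all monomials. It also contains $Q(z^a)$ whenever $a\in\mathbb Z^{\hat I}$ and $Q$ is a univariate Laurent polynomial that is nonnegative on $(0,\infty)$. Indeed, $Q(\xi^2)$ is then a sum of squares. For $s\in\{-1,0,1\}^{I_l}$, define

$$
\mathbf M_l^s(D)=\Big\{\sigma_0-\sum_{j\in J_l}\sigma_jg_j+\bar\sigma\,(t-\theta^l):\ \sigma_0,\sigma_j,\bar\sigma\in\Sigma[I_l]\text{ of degree at most }D\Big\}.
$$

We next construct the denominators. For integers $N\ge1$ and $h\ge6$, put

$$
\delta=2^{-h},\qquad L=Nh,\qquad r=6h,\qquad \Gamma=\delta\mathbb Z\cap[-L,L].
$$

For $\nu\in\Gamma$ and $\zeta>0$, define

$$
\rho_\nu(\zeta)=\zeta e^{-\nu}+\zeta^{-1}e^{\nu}-2\quad(|\nu|<L),\qquad \rho_{\pm L}(\zeta)=4\delta^2e^L\zeta^{\mp1},
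$$

$$
\Delta=\sum_{\nu\in\Gamma}\prod_{\nu'\ne\nu}\rho_{\nu'}^r,\qquad b_\nu=\frac1\Delta\prod_{\nu'\ne\nu}\rho_{\nu'}^r .
$$

The $\rho_\nu$ are nonnegative and at most one vanishes at any point, so $\Delta>0$. Moreover,

$$
b_\nu\ge0,\qquad \sum_\nu b_\nu=1,\qquad b_{-\nu}(1/\zeta)=b_\nu(\zeta),\qquad \Delta(1/\zeta)=\Delta(\zeta).
$$

Since $|\Gamma|\le3Nh2^h$, both $\Delta$ and $\Delta b_\nu$ have degree at most $18Nh^22^h$.

For $|I|\le w$, let $E(I)$ be the set of $a\in\mathbb Z^{n+1}$ supported in $\hat I$ with $\|a\|_1\le N$. Let $E^+(I)$ consist of its nonzero members whose first nonzero entry is positive. The product $\Delta_I^{N,h}=\prod_{a\in E^+(I)}\Delta(z^a)$ lies in $\Sigma[I]$ and has degree at most

$$
\kappa(N,h)=18N^2(2N+1)^{w+1}h^22^h .
$$

Finally, set

$$
D_{I,k}=\prod_{(N,h)}\Delta_I^{N,h},\qquad \kappa_k=\sum_{(N,h)}\kappa(N,h),
$$

where $(N,h)$ ranges over the pairs with $4N^2\kappa(N,h)\le k$. As $\kappa(N,h+1)\ge2\kappa(N,h)$, we have $\deg D_{I,k}\le\kappa_k\le\sum_Nk/(2N^2)\le k$. These denominators depend only on $I$, $w$ and $k$. If $S\subseteq I$, then $D_{S,k}$ divides $D_{I,k}$.

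**Definition 3.1. (Sparse representation of order $k$)** *A sparse representation of $f$ of order $k$ consists of a number $\lambda\ge0$ and functions $\psi_1=-\lambda t,\ \psi_2,\dots,\psi_p$ with the following properties.*

- *For $l\ge2$, the function $\psi_l$ depends only on $(s_i)_{i\in S_l}$ and $(z_i)_{i\in\hat S_l}$. For each $s$, the product $D_{S_l,k}\psi_l$ is a Laurent polynomial of degree at most $k+\kappa_k$.*
- *For every $l$ and every $s\in\{-1,0,1\}^{I_l}$,*

$$
D_{I_l,k}\Big(f^l-\lambda\theta^l-\psi_l+\sum_{\pi(l')=l}\psi_{l'}\Big)\in\mathbf M_l^s(k+\kappa_k).\tag{3.1}
$$

Dividing (3.1) by $D_{I_l,k}$ and summing over $l$ gives

$$
f+\lambda(t-\theta_0)=\sum_{l=1}^p\frac{\sigma_{0l}-\sum_{j\in J_l}\sigma_{jl}g_j+\bar\sigma_l(t-\theta^l)}{D_{I_l,k}}.\tag{3.2}
$$

The multipliers in the $l$th term involve only $t$ and the signs and variables of block $l$. The generator $t-\theta^l$ takes the place of $c-f^l$ in [7].

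Identity (3.2) certifies that $f\ge0$ on $K$. To see this, write $x\in K$ as $x_i=s_iz_i$ and evaluate at $t=\theta_0(x)\ge1$.

### 3.2 Localization and gluing

Each $b_\nu$ is concentrated where $\log\zeta$, truncated to $[-L,L]$, is close to $\nu$. We need the following form of this fact.

**Lemma 3.1. (Localization)** *For all $\zeta>0$,*

$$
\begin{aligned}
b_\nu(\zeta)\big(1-(\zeta e^{-\nu-4\delta})^3\big)&\ge-3\delta^6&&\text{if }\nu<L,\\
b_\nu(\zeta)\big(12\delta\pm(\zeta-e^\nu)\big)&\ge-3\delta^6&&\text{if }\nu\le1.
\end{aligned}
$$

*Proof.* Put $y=\log\zeta-\nu$. We first show that

$$
b_\nu(\zeta)\le\delta^6e^{-3y}\qquad\text{if }\nu<L\text{ and }y\ge4\delta.\tag{3.3}
$$

Let $\rho_*=\min_{\nu'}\rho_{\nu'}(\zeta)$. If $|\log\zeta|\le L$, an interior node lies within $\delta$ of $\log\zeta$, so $\rho_*\le2\delta^2$. Otherwise an end node gives $\rho_*\le4\delta^2$.

If $|\nu|<L$, then $\rho_\nu=e^y(1-e^{-y})^2\ge9\delta^2e^y$. If $\nu=-L$, then $\rho_\nu=4\delta^2e^y$, and either $|\log\zeta|\le L$ or $y>2L$. In every case $\rho_*/\rho_\nu\le\frac12e^{-y/2}$. Since $b_\nu\le(\rho_*/\rho_\nu)^r$ and $2^{-r}=\delta^6$, this proves (3.3), and hence the first inequality.

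Now let $\nu\le1$. There are four cases.

- If $|y|\le4\delta$, then $|\zeta-e^\nu|\le e(e^{4\delta}-1)\le12\delta$, because $\delta\le1/64$.
- If $y>4\delta$, then (3.3) gives $b_\nu|\zeta-e^\nu|\le e\delta^6$.
- If $y<-4\delta$ and $\nu>-L$, then (3.3) applied to $(-\nu,1/\zeta)$ gives $b_\nu\le\delta^6$, while $|\zeta-e^\nu|\le e$.
- If $y<-4\delta$ and $\nu=-L$, then $|\zeta-e^\nu|\le e^{-L}\le\delta$.

Each case gives the second inequality. □

For the rest of this section, fix

$$
q=(n+2)(2d)^{n+1},\qquad N=2dq.
$$

A *label* on $I$ is a map $\nu:E(I)\to\Gamma$ with $\nu_{-a}=-\nu_a$. It is freely determined by its values on $E^+(I)$, and $\nu_0=0$. One should think of $\nu_a$ as a truncated measurement of $\log z^a$. The label is *coherent* if

$$
\nu_{a_1}+\nu_{a_2}+\nu_{a_3}\ge-13\delta
$$

whenever $a_1,a_2,a_3\in E(I)$ have sum zero and all three values $\nu_{a_i}$ are less than $L$. A *global label* is an odd map $\bigcup_lE(I_l)\to\Gamma$.

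**Lemma 3.2. (Gluing of coherent labels)** *Let $\nu$ be a global label that is coherent on every block. Let $G=\{a\in\bigcup_lE(I_l):\|a\|_1\le2d\}$. There is $z\in(0,\infty)^{n+1}$ such that, for all $a\in G$:*

(i) *if $z^a\le1$, then $\nu_a\le1$;*

(ii) *if $\nu_a\le1$, then $|z^a-e^{\nu_a}|\le44\delta$.*

*Proof.* Suppose that $a,a',a+a'\in E(I_l)$ and $\nu_a,\nu_{a'}<L$. If $\nu_{a+a'}>-L$, coherence applies to $a,a',-a-a'$. Therefore

$$
\nu_{a+a'}\le\max\{-L,\ \nu_a+\nu_{a'}+13\delta\}.\tag{3.4}
$$

We claim that the following linear system in $u\in\mathbb R^{n+1}$ has a solution:

$$
\langle a,u\rangle\le\beta_a:=\max\{\nu_a,-h\}+13\delta\qquad(a\in G,\ \nu_a\le h).\tag{3.5}
$$

Suppose it does not. By Farkas' lemma, some extreme ray of the cone $\{(c_a)\ge0:\sum c_aa=0\}$ satisfies $\sum c_a\beta_a<0$. Its support is a minimal linearly dependent set, so it has at most $n+2$ elements. By Cramer's rule and Hadamard's inequality, the ray has an integer generator with entries at most $(2d)^{n+1}$. We thus obtain a nonempty list of at most $q$ vectors from (3.5), repetitions allowed, whose sum is $0$ and whose numbers $\beta_a$ have negative sum.

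For a nonempty sublist $H$, let $a_H$ and $\beta_H$ be the corresponding sums. Then

$$
\|a_H\|_1\le N,\qquad -L\le-qh\le\beta_H-13\delta\le q(h+1)<L.\tag{3.6}
$$

We divide the list into groups and place each group at a block. A group $H$ at block $l$ is required to satisfy

$$
a_H\in E(I_l),\qquad \nu_{a_H}\le\beta_H-13\delta.\tag{3.7}
$$

Initially each entry is a group by itself, placed at a block $l$ for which it lies in $E(I_l)$. By (3.4) and (3.6), merging two groups at the same block preserves (3.7).

For $l=p,p-1,\dots,2$, merge the groups at block $l$, if there are any, into one group $H$. All other groups now lie at earlier blocks, and their vectors sum to $-a_H$. Hence $a_H$ is supported in $\hat S_l\subseteq\hat I_{\pi(l)}$, and we move $H$ to block $\pi(l)$. Finally merge the groups at block $1$. For the whole list $H$, (3.7) gives $0=\nu_0\le\beta_H-13\delta<0$. This contradiction proves the claim.

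Let $u$ solve (3.5), and put $z_i=e^{u_i}$. If $\nu_a>1$, the inequality for $-a$ gives $\langle a,u\rangle\ge1-13\delta>0$. This proves (i).

If $-h\le\nu_a\le1$, the inequalities for $\pm a$ give $|\langle a,u\rangle-\nu_a|\le13\delta$. Hence $|z^a-e^{\nu_a}|\le e(e^{13\delta}-1)\le44\delta$. If $\nu_a<-h$, both $z^a$ and $e^{\nu_a}$ lie in $(0,e^{-h+13\delta}]\subseteq(0,2\delta]$. This proves (ii). □

### 3.3 The representation theorem

**Theorem 3.1. (Sparse representation under stable positivity)** *Assume the running intersection property, and let all coefficients of $f,g_1,\dots,g_m$ lie in $[-1,1]$. Let $0<\epsilon\le1$, and suppose that*

$$
f(x)\ge\epsilon\theta_0(x)\quad\text{whenever}\quad g_j(x)\le\epsilon\theta_j(x),\ j=1,\dots,m.\tag{3.8}
$$

*Then $f$ has a sparse representation of order $k$ for every*

$$
k\ge C\epsilon^{-1}\log^2(2/\epsilon).
$$

*The constant $C=p^{O(1)}(2d)^{O(nw)}$ does not depend on $m$, $\epsilon$ or the coefficients.*

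*Proof.* Let $h$ be the least integer such that

$$
\delta=2^{-h}\le\frac{\epsilon}{224\,pTN(2N+1)^{w+1}}.\tag{3.9}
$$

Then $h\ge6$. We construct a representation with $\lambda=\epsilon$ for every $k\ge4N^2\kappa(N,h)$, which gives the stated bound. Write $\Delta_I=\Delta_I^{N,h}$.

For a label $\nu$ on $I$ and a function $\phi$ of signs and labels, put

$$
B_\nu=\prod_{a\in E^+(I)}b_{\nu_a}(z^a),\qquad \Pi\phi=\sum_\nu\phi(s,\nu)B_\nu .
$$

We have $\Pi1=1$. If $\phi$ depends only on the restriction of $\nu$ to $E(S)$, where $S\subseteq I$, then $\Pi\phi$ is the same whether it is computed on $S$ or on $I$.

*Step 1: a finite problem.* Regard exponents $\alpha$ as vectors of $\mathbb Z^{n+1}$ with zeroth entry $0$, and let $\mathbf e_0$ be the zeroth unit vector. For a set of exponents $A$, write $A(s)=\{\alpha\in A:s^\alpha\ne0\}$. Then

$$
F_l:=\frac{f^l-\epsilon\theta^l}{t}=\sum_{\alpha\in A^l(s)}c_\alpha z^{\alpha-\mathbf e_0},\qquad c_\alpha=f_\alpha s^\alpha-\epsilon\in[-2,2].
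$$

Call a pair $(s,\nu)$ on block $l$ *admissible* if the following conditions hold.

- (A1) The label $\nu$ is coherent.
- (A2) We have $\nu_{\alpha-\mathbf e_0}\le1$ for all $\alpha\in A^l(s)$.
- (A3) If $j\in J_l$, $\gamma\in A_j(s)$, and $\nu_{\alpha-\gamma}\le1$ for all $\alpha\in A_j(s)$, then
$$\sum_{\alpha\in A_j(s)}g_{j\alpha}s^\alpha e^{\nu_{\alpha-\gamma}}\le13T\delta .$$

Define

$$
\phi_l(s,\nu)=\begin{cases}\sum_{\alpha\in A^l(s)}\big(c_\alpha e^{\nu_{\alpha-\mathbf e_0}}-12\delta|c_\alpha|\big)&\text{if }(s,\nu)\text{ is admissible},\\ 6T&\text{otherwise.}\end{cases}
$$

We claim that, for all $s\in\{-1,0,1\}^n$ and all global labels $\nu$,

$$
\sum_{l=1}^p\phi_l(s,\nu)\ge-\epsilon/2.\tag{3.10}
$$

An admissible block contributes at least $-(2e+24\delta)|A^l|\ge-6|A^l|$. Since $\sum_l|A^l|\le T$, the sum is nonnegative if some block is inadmissible.

Suppose that all blocks are admissible. Take $z$ from Lemma 3.2 and put $x_i=s_iz_i$. If $A_j(s)$ is empty, then $g_j(x)=0$. Otherwise choose $\gamma\in A_j(s)$ maximizing $z^\gamma$. By Lemma 3.2(i), condition (A3) applies to $\gamma$. Lemma 3.2(ii) then yields

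$$
g_j(x)\le(13+44)T\delta\,z^\gamma\le\epsilon\theta_j(x).
$$

Hence (3.8) gives $\sum_lF_l(z)\ge0$. By (A2) and Lemma 3.2(ii), $|\phi_l-F_l(z)|\le112|A^l|\delta$. Since $112T\delta\le\epsilon/2$, this proves (3.10).

*Step 2: a certificate for each label.* Fix $l$, $s$ and a label $\nu$ on $I_l$. The *test polynomials* of $\nu$ are the following, for $a\in E(I_l)$:

$$
1-(z^ae^{-\nu_a-4\delta})^3\quad(\nu_a<L),\qquad 12\delta\pm(z^a-e^{\nu_a})\quad(\nu_a\le1).
$$

Say that a Laurent polynomial has *cost at most $W$* if it is the sum of an element of $\mathbf M_l^s(3N)$ and a nonnegative combination of test polynomials whose coefficients sum to at most $W$. We show that

$$
F_l-\phi_l(s,\nu)\text{ has cost at most }W:=8T/\delta.\tag{3.11}
$$

If $(s,\nu)$ is admissible, this difference is a combination of test polynomials of the second kind with coefficients $|c_\alpha|$. Its cost is then at most $2T$. If $(s,\nu)$ is inadmissible, we first show that $-1$ has cost at most $1/\delta$.

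Suppose that (A1) fails for $a_1,a_2,a_3$, and put $y_i=z^{a_i}e^{-\nu_{a_i}-4\delta}$. The product $y_1y_2y_3$ is a constant greater than $e^\delta$, and

$$
3-3y_1y_2y_3=\sum_{i=1}^3(1-y_i^3)+\tfrac12(y_1+y_2+y_3)\sum_{i<i'}(y_i-y_{i'})^2 .
$$

Thus a constant less than $-3\delta$ has cost at most $3$.

Suppose that (A2) fails for $\alpha$, and put $y=t/z^\alpha$. Since $\nu_{\mathbf e_0-\alpha}<-1$, there is a test polynomial $1-cy^3$ with $c\ge2$. Also

$$
y^3-1=(y^2+y+1)z^{-\alpha}\big[(t-\theta^l)+(\theta^l-z^\alpha)\big]\in\mathbf M_l^s(3N),
$$

because $\theta^l-z^\alpha$ is a sum of monomials. So the constant $1-c=(1-cy^3)+c(y^3-1)\le-1$ has cost at most $1$.

Suppose that (A3) fails for $j$ and $\gamma$. Then

$$
-z^{-\gamma}g_j+\sum_{\alpha\in A_j(s)}\Big(12\delta|g_{j\alpha}|+g_{j\alpha}s^\alpha\big(z^{\alpha-\gamma}-e^{\nu_{\alpha-\gamma}}\big)\Big)
$$

is a constant less than $-T\delta$, and it has cost at most $T$.

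In all three cases, rescaling shows that $-1$ has cost at most $1/\delta$. Moreover,

$$
F_l+2=2t^{-1}(t-\theta^l)+\sum_{\alpha\in A^l(s)}(c_\alpha+2)z^{\alpha-\mathbf e_0}\in\mathbf M_l^s(3N).
$$

Hence $F_l-6T$ has cost at most $(6T+2)/\delta$, which proves (3.11).

*Step 3: summation over labels.* For $a\in E^+(I_l)$, let $B_\nu^a$ be the product $B_\nu$ with the factor indexed by $a$ omitted. Put $R_\nu=\sum_aB_\nu^a$. For every test polynomial $\ell$ of $\nu$,

$$
\Delta_{I_l}(B_\nu\ell+3\delta^6R_\nu)\in\Sigma[I_l].
$$

Indeed, if $\ell$ belongs to the vector $0$, it is a positive constant. If it belongs to $\pm a$ with $a\in E^+(I_l)$, Lemma 3.1 shows that $\Delta_{I_l}(B_\nu\ell+3\delta^6B_\nu^a)$ is a product of nonnegative univariate Laurent polynomials evaluated at monomials. The remaining terms have the same form.

Together with (3.11), this gives

$$
\Delta_{I_l}\big(B_\nu(F_l-\phi_l(s,\nu))+3\delta^6WR_\nu\big)\in\mathbf M_l^s(\kappa(N,h)+3N).
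$$

Now sum over $\nu$. We have $\sum_\nu R_\nu=|\Gamma|\,|E^+(I_l)|$ and $|\Gamma|\le3N\delta^{-2}$. By (3.9),

$$
3\delta^6W|\Gamma|\,|E^+(I_l)|\le72TN(2N+1)^{w+1}\delta^3\le\frac{\epsilon}{2p}.
$$

Consequently,

$$
\Delta_{I_l}\Big(F_l-\Pi\phi_l+\frac\epsilon{2p}\Big)\in\mathbf M_l^s(\kappa(N,h)+3N).\tag{3.12}
$$

*Step 4: elimination along the tree.* For $l=p,\dots,2$, define

$$
V_l=\min\Big(\phi_l+\sum_{\pi(l')=l}V_{l'}\Big).
$$

The minimum is over the $s_i$ with $i\in I_l\setminus S_l$ and the $\nu_a$ with $a\in E^+(I_l)\setminus E^+(S_l)$. Thus $V_l$ is a function of signs and labels on $S_l$.

The eliminated variables occur in no earlier block, because $E(I_l)\cap E(I_{l'})\subseteq E(S_l)$ for $l'<l$. Successive minimization of (3.10) therefore gives $\phi_1+\sum_{\pi(l')=1}V_{l'}\ge-\epsilon/2$. Put $V_1=-\epsilon/2$. Then, for every $l$,

$$
U_l:=\phi_l+\sum_{\pi(l')=l}V_{l'}-V_l\ge0.
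$$

Hence $\Delta_{I_l}\Pi U_l$ lies in $\Sigma[I_l]$ and has degree at most $\kappa(N,h)$.

Let $p_l$ be the number of blocks in the subtree rooted at $l$, and set

$$
\psi_l=t\Big(\Pi V_l-\frac{p_l\epsilon}{2p}\Big).
$$

Then $\psi_1=-\epsilon t$, and the other $\psi_l$ have the form required in Definition 3.1. Finally,

$$
f^l-\epsilon\theta^l-\psi_l+\sum_{\pi(l')=l}\psi_{l'}=t\Big(F_l-\Pi\phi_l+\frac\epsilon{2p}\Big)+t\,\Pi U_l .
$$

The quotient $D_{I_l,k}/\Delta_{I_l}$ lies in $\Sigma[I_l]$ and has degree at most $\kappa_k-\kappa(N,h)$. Since $3N+1\le k$, (3.12) now gives (3.1). □

## 4 A sparse hierarchy for well-posed problems

Define

$$
f_k^*=\sup\{\mu\in\mathbb R: f-\mu\text{ has a sparse representation of order }k\}.\tag{4.1}
$$

This is an SDP. Each condition (3.1) is an identity between Laurent polynomials in at most $w+1$ variables. It is affine in $\mu$, $\lambda$, the numerators of the $\psi_l$, and the multipliers. The summands of a sum of squares have exponents in half of its Newton polytope. Hence block $l$ contributes $3^{|I_l|}(|J_l|+2)$ Gram matrices, each of order at most $(4k+1)^{w+1}$.

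Forming (4.1) requires no feasible point, level $c$, radius or perturbation parameter. After positive rescaling, we may assume that all coefficients lie in $[-1,1]$.

**Theorem 4.1. (Convergence of the sparse hierarchy)** *Assume the running intersection property, and let all coefficients lie in $[-1,1]$.*

(i) *For all $k$, $f_k^*\le f_{k+1}^*\le\inf(P)$.*

(ii) *Let $0<\epsilon\le1$, let $\mu\le v(\epsilon)$ be real, and put $\epsilon'=\epsilon/(1+|\mu|)$. Then $f_k^*\ge\mu$ for all $k\ge C\log^2(2/\epsilon')/\epsilon'$.*

(iii) *We have $\lim_kf_k^*\ge v(0^+)$. In particular, $\lim_kf_k^*=\inf(P)$ if $(P)$ is well-posed.*

(iv) *For any fixed supports and all coefficient vectors outside a proper algebraic set, $f_k^*\to\inf(P)$. For these vectors, $\inf(P)-f_k^*=O(\log^2k/k)$ whenever $\inf(P)$ is finite, with a constant depending on the problem.*

*Proof.* (i) The upper bound follows from (3.2). Monotonicity holds because $D_{I,k+1}/D_{I,k}$ lies in $\Sigma[I]$ and has degree at most $\kappa_{k+1}-\kappa_k$.

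(ii) The polynomial $(f-\mu)/(1+|\mu|)$ has coefficients in $[-1,1]$ and satisfies (3.8) with $\epsilon'$ in place of $\epsilon$. Apply Theorem 3.1 and multiply the representation by $1+|\mu|$.

(iii) Apply (ii) to each real $\mu<v(0^+)$.

(iv) Use Proposition 2.1(ii). When $\inf(P)$ is finite, apply (ii) with $\mu=v(\epsilon)$ and $\epsilon=C'\log^2k/k$, where $C'$ is a sufficiently large constant. □

**Remark 4.1.** An ordinary sparse Putinar representation $f-\mu=\sum_lH_l$ gives a representation in the sense of Definition 3.1 for large $k$. Take $\lambda=0$, and for $l\ge2$ let $\psi_l$ be the sum of $f^{l'}-H_{l'}$ over the subtree rooted at $l$. This polynomial involves only the variables in $S_l$. Thus (4.1) also converges whenever the usual sparse hierarchy does.

**Remark 4.2.** Any valid lower bound that is lower semicontinuous in the coefficients is at most $v(0^+)$. This follows by evaluating it along perturbed problems whose values tend to $v(0^+)$. By Theorem 4.1(iii), the limit of (4.1) is at least as good as every such bound.

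Because the constant in Theorem 3.1 is uniform, we can also treat problems that are not well-posed.

**Corollary 4.1. (Convergence with growing boxes)** *Let $(P)$ be any problem with the running intersection property. For $k\ge3$, put $R_k=\log k$ and add the constraints $x_i^2/R_k^2-1\le0$, $i=1,\dots,n$. Let $\tilde f_k$ be the value of (4.1) for the resulting problem. Then $\tilde f_k\to\inf(P)$. If the infimum is attained, then $\tilde f_k\le\inf(P)$ for all large $k$.*

*Proof.* Normalize the coefficients and take $d\ge2$. By Theorem 4.1(i), $\tilde f_k$ is at most the infimum of $f$ on $K\cap[-R_k,R_k]^n$. These infima tend to $\inf(P)$, and they eventually equal it if it is attained.

Fix a real $\mu<\inf(P)$. The function

$$
\chi(R)=\min_{\|x\|_\infty\le2R}\max\{f(x)-\mu,\ g_1(x),\dots,g_m(x)\}
$$

is positive and semialgebraic. Hence $\chi(R)\ge R^{-M}$ for some $M$ and all large $R$ [3].

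Let $\epsilon=k^{-1/2}$ with $k$ large. The $\epsilon$-perturbed box constraints force $\|x\|_\infty\le2R_k$. On that box,

$$
\epsilon\theta_j(x)\le\epsilon T(2R_k)^d<\chi(R_k)\qquad(0\le j\le m).
$$

If also $g_j(x)\le\epsilon\theta_j(x)$ for all $j\ge1$, it follows that $f(x)-\mu\ge\chi(R_k)>\epsilon\theta_0(x)$. Thus the boxed problem has $v(\epsilon)\ge\mu$. Since $C$ does not depend on $R_k$, Theorem 4.1(ii) gives $\tilde f_k\ge\mu$ for large $k$. □

## 5 Examples and limits of the method

### 5.1 A coercive problem on which the sublevel hierarchy fails

Let $K=\mathbb R^4$, $I_1=\{1,2,3\}$ and $I_2=\{2,3,4\}$. In the notation of [7], where summands may share monomials, take

$$
f^1=3x_1^4+6x_1^2x_2+2x_2^2-x_3^2,\qquad f^2=3x_4^4-6x_4^2x_2+2x_2^2+2x_3^2+1 .
$$

Their sum

$$
f=3(x_1^2-x_4^2+x_2)^2+6x_1^2x_4^2+x_2^2+x_3^2+1
$$

is positive and coercive, so the hypotheses of [7, Theorems 3.1 and 4.1] hold. Proposition 2.1(i) applies with $\omega=(1,2,2,1)$. Hence (4.1) converges to the minimum $1$.

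**Proposition 5.1. (Failure of the sublevel representation)** *For no real $c$ and $\mu$ is $f-\mu=H_1+H_2$, where each $H_l$ is a polynomial in the variables of $I_l$ that is nonnegative on $\{f^l\le c\}$.*

*Proof.* Otherwise $\psi=f^1-H_1=H_2-f^2+\mu$ is a polynomial in $(x_2,x_3)$. We have

$$
\min_{x_1}f^1=2x_2^2-3\min(x_2,0)^2-x_3^2,\qquad \min_{x_4}f^2=2x_2^2-3\max(x_2,0)^2+2x_3^2+1.
$$

The first minimum tends to $-\infty$ along all rays near $(0,1)$, $(0,-1)$ and $(-1,0)$. Since $H_1\ge0$ where $f^1\le c$, so does $\psi$. Similarly, the second minimum forces $\psi\to+\infty$ along all rays near $(1,0)$.

The leading form of $\psi$ is therefore nonpositive near $(0,\pm1)$ and $(-1,0)$, and nonnegative near $(1,0)$. If its degree is odd, it vanishes near $(0,1)$. If its degree is even, it vanishes near $(1,0)$. Both are impossible for a nonzero form. □

So every relaxation of [7] has value $-\infty$ on this example. The gap is in [7, Lemma 2.2], which assumes only that the global quadratic module is Archimedean, whereas [9, 11] need a condition on each block. The obstruction is in the spirit of Mostowski's semialgebraic sets that cannot be separated by a polynomial [14].

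### 5.2 Well-posed problems without coercivity

Consider the unconstrained minimization of

$$
f=\sum_{i=1}^{n-1}\big(x_i^4x_{i+1}^2+x_i^2x_{i+1}^4-3x_i^2x_{i+1}^2\big).
$$

This polynomial vanishes on the coordinate axes. So it is not coercive, and Proposition 2.1(i) applies for no choice of weights. With $y=|x_ix_{i+1}|$, the $i$th perturbed summand is at least $2(1-\epsilon)y^3-(3+\epsilon)y^2$. Hence, for $\epsilon<1$,

$$
v(\epsilon)\ge-\epsilon-(n-1)\frac{(3+\epsilon)^3}{27(1-\epsilon)^2}.
$$

The right-hand side tends to $1-n=f(1,\dots,1)$, so the problem is well-posed.

Attainment is not needed either. The problem $\inf\{x_1^2:1-x_1x_2\le0\}$ has unattained value $0$, and $v(\epsilon)\ge-\epsilon$ for $\epsilon\le1$.

### 5.3 The additional variable is needed

Minimize $f=x_1^2x_2$ subject to $x_3-x_2\le0$ and $1-x_3\le0$, with blocks $\{1,2\}$ and $\{2,3\}$. For $\epsilon<1$, the perturbed constraints force $x_2>0$. Thus $v(\epsilon)\ge-\epsilon$, and the problem is well-posed with value $0$.

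The first block carries no constraint. A certificate in the original blocks would therefore give $f-\mu=H_1(x_1,x_2)+H_2(x_2,x_3)$ with $H_1\ge0$ everywhere. Taking $x_2=-1$ and $x_1\to\infty$ shows that this is impossible, even for arbitrary real-valued functions $H_l$.

### 5.4 Coercivity cannot replace well-posedness

Use the blocks of Section 5.1, no constraints, and $Y=x_3^2(x_2-x_3)$. Let

$$
f^1=3x_1^4+6x_1^2Y+4Y^2+x_2^2+x_3^2,\qquad f^2=3x_4^4-6x_4^2Y .
$$

The sum $f=3(x_1^2-x_4^2+Y)^2+6x_1^2x_4^2+Y^2+x_2^2+x_3^2$ is coercive. We show that no $f-\mu$ has a sparse representation, whatever positive Laurent polynomials are used as denominators.

Evaluating (3.2) at $x=(1,R,R,1)$ and $t=\max(\theta^1,\theta^2)$ gives

$$
6+2R^2-\mu\ge\lambda\min(\theta^1,\theta^2)\ge\lambda R^3\qquad(R>0).
$$

Hence $\lambda=0$.

Now put $x_2=\xi R$, $x_3=R$ and $t=R^7$, with $\xi>0$ fixed. For large $R$, we have $t\ge\theta^l$ whenever $x_1^2,x_4^2\le|Y|$. So (3.1) gives

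$$
3\min(Y,0)^2-4Y^2-O(R^2)\le\psi_2\le-3\max(Y,0)^2 .
$$

The quotient $\psi_2/Y^2$ is rational in $(\xi,R)$, and for $\xi\ne1$ it is bounded as $R\to\infty$. For all but finitely many $\xi$, its limit is therefore given by one rational function of $\xi$. Apart from those points, this function has values in $[-1,0]$ for $0<\xi<1$ and in $[-4,-3]$ for $\xi>1$. No rational function has such a jump.

Thus the boxes in Corollary 4.1 cannot be omitted, even for coercive objectives.

### 5.5 Sharpness of the degree bound

We use the following consequence of the Borwein–Erdélyi inequality [4]. If $\Psi(\xi)=Q(\xi)/\prod_{i=1}^M(\xi-\zeta_i)$, with $\deg Q\le M$ and all $\zeta_i$ nonreal, then

$$
|\Psi'(\xi)|\le\Big(\sup_{\mathbb R}|\Psi|\Big)\sum_{i=1}^M\frac{2|\operatorname{Im}\zeta_i|}{|\xi-\zeta_i|^2}\qquad(\xi\in\mathbb R).\tag{5.1}
$$

**Proposition 5.2. (Lower bound on the order)** *Let $n=3$, $d=2$, $I_1=\{1,2\}$ and $I_2=\{2,3\}$. Suppose that, for a given $\epsilon\le1/92$, order $k$ suffices for all data satisfying the hypotheses of Theorem 3.1. Then*

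$$
24\pi k\ge\frac1{46\epsilon}-2 .
$$

*The same holds for any positive Laurent polynomial denominators of degree at most $k$ that do not depend on the coefficients.*

*Proof.* Put $\tau=46\epsilon$ and let $0<a\le1-\tau$. Take $f^1=\frac12+x_1$ and $f^2=-x_3$, with the constraints

$$
0\le x_1\le1,\quad(1-x_1)(x_2-a)\le0,\qquad 0\le x_3\le1,\quad x_3(a+\tau-x_2)\le0 .
$$

The perturbed constraints force $x_1,x_3\in[0,1+3\epsilon]$, so $\theta_0\le5$. If $b\in[0,1]$ and $|x_2-b|\ge\tau/2$, then $(1+|x_2|)/|x_2-b|\le5/\tau$. Consequently, $x_2\ge a+\tau/2$ forces $1-x_1\le15\epsilon/\tau$, while $x_2<a+\tau/2$ forces $x_3=0$. In both cases,

$$
f\ge\tfrac12-\tfrac{15}{46}-3\epsilon\ge5\epsilon\ge\epsilon\theta_0 .
$$

Thus (3.8) holds.

Take a representation of order $k$, and let $\psi(x_2)$ be $\psi_2$ at $t=2$ and $x_2>0$. On the respective local feasible sets, (3.1) gives

$$
\tfrac12+x_1+\lambda(1-x_1)+\psi\ge0,\qquad -(1+\lambda)x_3-\psi\ge0 .
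$$

The choices $x_1=1$ and $x_3=0$ give $-\frac32\le\psi\le0$. The choices $(x_1,x_2)=(0,a)$ and $(x_2,x_3)=(a+\tau,1)$ give $\psi(a)-\psi(a+\tau)\ge\frac12$.

The rational function $\Psi(\xi)=\psi(\xi^2)$ is bounded by $3/2$ in absolute value on $\mathbb R$. It has the form required in (5.1), where the $\zeta_i$ are the nonzero roots of the prescribed denominator at $t=2$, $z_2=\xi^2$. There are at most $4k$ of these roots. They are nonreal and do not depend on $a$.

The sum in (5.1) therefore has integral at most $8\pi k$ over $\mathbb R$, and integral at least $1/3$ over each interval $[\sqrt a,\sqrt{a+\tau}]$. Taking $a=\tau,2\tau,\dots$ gives at least $1/\tau-2$ nonoverlapping intervals, and the bound follows. □
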